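# Non-partitioned sequential change detection with infinite Kullback–Leibler information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential detection of a change from $P$ to $Q$ when false alarms must be controlled under every i.i.d. law. If $\mathrm{KL}(Q\|P)$ is finite and the change is late enough, recent work shows that ignorance of $P$ and $Q$ costs nothing to first order. We show that this fails when the divergence is infinite. Finite-sample upper and lower bounds show that each log-likelihood ratio is in effect capped at $\log(T/d)$, where $T$ is the changepoint and $d$ the delay. No single detector attains the resulting delay for all pairs. When the change moves all mass into an unknown set from a given class, the delay is governed by the number of $k$-sets of the class. In particular, at any fixed false-alarm probability $\alpha\in(0,1)$, one detector catches every sufficiently late, linearly separable change in $\mathbb R^m$ almost surely within $\lfloor m/2\rfloor+2$ observations, and $\lfloor m/2\rfloor+1$ is impossible. When $T$ is subpolynomial in $1/\alpha$ and superpolynomial in $\log(1/\alpha)$, we also find the minimax expected delay asymptotically to within one observation. An unknown halfspace adds $\lfloor m/2\rfloor$ observations and an unknown hyperplane adds $m$.

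## 1 Introduction

Independent observations take values in a Polish space $\mathcal X$. For some unknown $T$, $P$ and $Q$,
$$X_1,\dots,X_T\sim P,\qquad X_{T+1},X_{T+2},\ldots\sim Q .$$
We denote this law by $\mathbb P^T_{P,Q}$. If there is no change, the law is $\mathbb P_R^\infty=R^\infty$, where $R$ is an arbitrary distribution on $\mathcal X$. This is the *non-partitioned* problem of Saha and Ramdas (2026) for the class of all laws.

Let $I^*=\mathrm{KL}(Q\|P)$. Saha and Ramdas show that, at average run length $A$, one detector has first-order delay $\log A/I^*$ for all pairs once $T\gg\log A$. Their theorem covers every weakly compact class, such as all laws on $[0,1]$. Bhattacharyya and Ramdas (2026) obtain the same constant for unrestricted laws and suitably late changes. This constant is optimal even when $P$ and $Q$ are known.

Both results assume $I^*<\infty$. This excludes the most drastic changes: a new category appears, a sensor sticks, or Gaussian noise turns Cauchy. With a known pair such changes are the easiest. If $P\perp Q$, one observation suffices and there are no false alarms.

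We show that two costs appear in the non-partitioned problem.

The first is a cost of *validity*. The null contains mixtures of $P$ with a little of $Q$, and $T$ observations cannot exclude a mixing weight of order $1/T$. This limits the evidence in each observation, even for a detector tuned to the true pair.

The second is a cost of *adaptation*. A few new points can often be separated from all earlier ones by chance. How often this happens is a question of combinatorial geometry, and its answer determines the delay.

### 1.1 Performance metrics

A detector is a stopping time $\tau$ of the natural filtration. We call it *valid* at level $A>1$ if it meets the chosen one of two requirements for every $R$.

- **Probability of false alarm (PFA).** $\mathbb P_R^\infty(\tau<\infty)\le\alpha=1/A$.
- **Average run length (ARL).** $\mathbb E_R^\infty\tau\ge A$, and $\mathbb P^\infty_R(\tau\le n)\le n/A$ for all $n$.

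The second ARL inequality holds for all e-detectors and is also assumed in the ARL lower bounds of Saha and Ramdas. Ramdas (2026b) explains why it should be imposed.

We consider changepoints $T\in[H,2H]$ for an integer $H$. Put $B=\log A+\log H$ under PFA control and $B=\log A$ under ARL control. In both cases a valid detector satisfies
$$\mathbb P_R^\infty(\tau\le 3H)\le 3He^{-B}. \tag{1}$$
In particular, it stops before the change with probability at most $3He^{-B}$.

**Detection delay.** We use the power at delay $d$ and the conditional average detection delay:
$$\mathrm{Pow}_{P,Q}(\tau,d)=\min_{H\le T\le 2H}\mathbb P^T_{P,Q}(T<\tau\le T+d),$$
$$\mathrm{CADD}_{P,Q}(\tau)=\max_{H\le T\le 2H}\mathbb E^T_{P,Q}[\tau-T\mid\tau>T].$$
Our impossibility results for these two quantities also hold, with the same proofs, if $\tau$ uses an independent random seed.

**Asymptotic regimes.** Limits are taken along a sequence of values $(A,H)$ with
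$$H\to\infty,\qquad H/B\to\infty,\qquad He^{-B}\to0. \tag{2}$$
The last condition means $\alpha\to0$ under PFA control and $H=o(A)$ under ARL control. The sharpest results concern two special cases. In each we define two delays $d_\pm(\kappa)$ for an integer $\kappa\ge0$.

- **Regime I.** For an integer $r\ge2$, we have $B-(r-1)\log H\to\infty$ and $\limsup B/\log H<r$. Set
$$d_-(\kappa)=\kappa+r-1,\qquad d_+(\kappa)=\kappa+r.$$
For example, PFA control with $\alpha=H^{-1/2}$ has $r=2$.
- **Regime II.** We have $\log H=o(B)$ and $\log B=o(\log H)$. Let $\Lambda(y)=y\log(eH/y)$, and let $x\in(0,H)$ solve $\Lambda(x)=B$. For any fixed $\eta\in(0,1/2)$, set
$$d_-(\kappa)=\lfloor x+\kappa-\eta\rfloor,\qquad d_+(\kappa)=\lceil x+\kappa+\eta\rceil .$$
This case lies within the late-change regime of Saha and Ramdas.

For a family of pairs $(P,Q)$, we name an upper and a lower bound.

- **Bound $\mathrm U(\kappa)$.** Eventually along the sequence, one valid detector has $\tau\le T+d_+(\kappa)$ almost surely, for all pairs in the family and all $T\in[H,2H]$.
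- **Bound $\mathrm L(\kappa)$.** Every sequence of valid detectors satisfies
$$\inf_{(P,Q)}\mathrm{Pow}_{P,Q}(\tau,d_-(\kappa))\to0,\qquad \sup_{(P,Q)}\mathrm{CADD}_{P,Q}(\tau)\ge d_-(\kappa)+1-o(1).$$

Suppose both hold. In Regime I the minimax CADD then tends to $\kappa+r$. In Regime II it is within $1+o(1)$ of $\kappa+\lceil x\rceil$, and within $o(1)$ if $x$ stays away from the integers.

### 1.2 Background and related works

**Non-partitioned detection.** The closest works are Saha and Ramdas (2026) and Bhattacharyya and Ramdas (2026), described above. Earlier distribution-free detectors use ranks or conformal martingales (Gordon and Pollak, 1994; Vovk et al., 2003). For the partitioned problem, Ramdas (2026a) characterizes when one procedure is optimal for all alternatives and gives examples where none is. We know of no sharp delay results for the non-partitioned problem with $I^*=\infty$. Our lower bounds begin with the window and change-of-measure argument of Lai (1998), which Saha and Ramdas also use.

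**Limits on certifiable information.** McAllester and Stratos (2020) show that $n$ samples cannot certify a divergence much above $\log n$. They mix a little of one law into the other, and we borrow this device. Our matching detector extends the soft-rank e-value (Wang and Ramdas, 2022) from one observation to a block.

**Separability and $k$-sets.** Bounding the probability of a chance separation by a count of subsets goes back to Cover (1965) and Vapnik and Chervonenkis (1971). Zhiyanov et al. (2025) base an offline two-sample test on linear separability, with p-value bounds in the plane. The geometric tools used here are classical: the $k$-set bound of Clarkson and Shor (1989), the neighborliness of the moment curve (Gale, 1963), and integer grids of the kind used by Elekes (2002) for incidence bounds. What we add is that they give exact minimax delays, over all detectors.

### 1.3 Our contribution

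- For every pair, we bound the best power from both sides by a random walk with capped increments. If $I^*=\infty$ and $\log H=o(B)$, the optimal first-order delay is
$$B\big/\mathbb E_Q\min\{\log(dQ/dP),\ \log(H/B)\}.$$
- No detector attains this for all pairs, even on $[0,1]$. Thus the simultaneous optimality proved by Saha and Ramdas cannot be extended to $I^*=\infty$.
- For changes into an unknown member of a class of sets, we characterize the attainable bounded delays through $k$-sets, up to a factor of order $\log^2H$ in the false-alarm level.

The table shows the smallest delay that can be guaranteed with probability tending to one, for mutually singular pairs. The last column assumes that $x$ stays away from the integers.

| Null | Set entered at the change | Regime I | Regime II |
|---|---|---|---|
| $P^\infty$ only | known | $1$ | $1$ |
| all i.i.d. laws | known | $r$ | $\lceil x\rceil$ |
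| all i.i.d. laws | unknown halfspace in $\mathbb R^m$ | $r+\lfloor m/2\rfloor$ | $\lceil x\rceil+\lfloor m/2\rfloor$ |
| all i.i.d. laws | unknown hyperplane in $\mathbb R^m$ | $r+m$ | $\lceil x\rceil+m$ |

Section 2 defines the detectors. Sections 3 and 4 treat the two geometric examples. Sections 5 and 6 contain the general upper and lower bounds. All proofs are in the appendices.

## 2 Method

Each candidate changepoint $t\ge1$ receives a false-alarm budget
$$w_t=\frac{1}{2At\log^2(et)}\quad\text{(PFA)},\qquad w_t=\frac1{2A}\quad\text{(ARL)}.$$
Put $B^+=\log(1/w_{2H})$. Then $w_T\ge e^{-B^+}$ for $T\le2H$, and
$$B\le B^+\le B+\log4+2\log\log(2eH).$$

### 2.1 A capped likelihood-ratio detector

Fix a measurable score $f:\mathcal X\to[0,\infty]$. For $t,d\ge1$, let $g=\min\{f,t/d\}$, and let $\bar g$ be the mean of $g(X_1),\dots,g(X_{t+d})$. Define
$$E_{t,d}=\prod_{i=t+1}^{t+d}\frac{g(X_i)}{\bar g},\qquad \tau^f=\inf\Big\{t+d:\ E_{t,d}\ge\frac{d(d+1)}{w_t}\Big\},$$
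with $E_{t,d}=0$ if $\bar g=0$.

### 2.2 A separation detector

Let $\mathcal C$ be a class of Borel sets. A pair $(P,Q)$ is *$\mathcal C$-separated* if $P(C)=0$ and $Q(C)=1$ for some $C\in\mathcal C$.

A *$k$-set* of a tuple $z\in\mathcal X^n$ is a set of $k$ indices of the form $\{i:z_i\in C\}$ with $C\in\mathcal C$. Let $N_k(n)$ be the largest number of $k$-sets of any such tuple, and put
$$\varphi_k(t)=N_k(t+k)\Big/\binom{t+k}{k}.$$
We assume that the tuples having a given $k$-set form a Borel set. For halfspaces and hyperplanes they form a semialgebraic set.

The detector $\tau^{\mathcal C}$ stops at the first time $t+d$, with $t,d\ge1$, at which both of the following hold for some $k\in\{1,\dots,d\}$:

1. Some $C\in\mathcal C$ contains none of $X_1,\dots,X_t$ and at least $k$ of $X_{t+1},\dots,X_{t+d}$.
2. $d^2(d+1)\binom dk\varphi_k(t)\le w_t$.

**Theorem 2.1 (PFA and ARL control).** *For every $f$ and $\mathcal C$, the detectors $\tau^f$ and $\tau^{\mathcal C}$ are valid.*

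*Proof.* See Appendix A.1.

## 3 Example 1: Linearly separable changes

The benchmark is a detector that is told the pair but must stay valid under all i.i.d. laws.

**Proposition 3.1 (A known singular pair).** *If $P\perp Q$, the family $\{(P,Q)\}$ satisfies $\mathrm U(0)$ and $\mathrm L(0)$ in both regimes.*

Now let $\mathcal C$ consist of the closed halfspaces of $\mathbb R^m$, and call its separated pairs *linearly separable*. No margin, moments or densities are assumed. Write $j=\lfloor m/2\rfloor$. Our first result holds at a fixed level.

**Theorem 3.2 (Exact guaranteed delay).** *Fix $m\ge1$ and $\alpha\in(0,1)$.*

*(a) There is $T_0=T_0(m,\alpha)$ such that the PFA-$\alpha$ detector $\tau^{\mathcal C}$ satisfies $\mathbb P^T_{P,Q}(\tau^{\mathcal C}\le T+j+2)=1$ for all $T\ge T_0$ and all linearly separable pairs.*

*(b) Suppose a detector satisfies $\mathbb P^T_{P,Q}(\tau\le T+j+1)=1$ for all linearly separable pairs and all $T$ beyond some $T_0$. Then $\mathbb P_R^\infty(\tau<\infty)=1$ for some $R$.*

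The next result allows the detector to be late with positive probability. Let $\delta_j(d)$ be the probability that $d$ uniform draws from $j$ items miss at least one item, with $\delta_0(d)=0$.

**Theorem 3.3 (High-probability and expected delay).** *For the linearly separable pairs in $\mathbb R^m$:*

*(a) $\mathrm U(j)$ holds in both regimes.*

*(b) $\mathrm L(j)$ holds in Regime II.*

*(c) In Regime I, for every sequence of valid detectors there is one linearly separable pair, not depending on $(A,H)$, such that*
$$\liminf\mathrm{Pow}_{P,Q}(\tau,j+r-1)\le\delta_j(j+r-1)<1 .$$

*(d) $\mathrm L(\lfloor(m+1)/3\rfloor)$ holds in Regime I.*

*Proofs.* See Appendix B.

Part (c) shows that the extra $j$ observations are needed even if guarantees are required only pair by pair. By (a) and (d), the minimax CADD in Regime I is asymptotically between $r+\lfloor(m+1)/3\rfloor$ and $r+\lfloor m/2\rfloor$. These values agree for $m\in\{1,2,3,5\}$. For other $m$ we leave this gap open.

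## 4 Example 2: Collapse onto a hyperplane

Suppose that after the change the coordinates obey an unknown affine relation, which had probability zero before. A stuck sensor and a duplicated channel are both of this type.

**Theorem 4.1.** *Let $\mathcal C$ consist of the affine hyperplanes of $\mathbb R^m$. The $\mathcal C$-separated pairs satisfy $\mathrm U(m)$ and $\mathrm L(m)$ in both regimes.*

*Proof.* See Appendix B.

Hyperplanes and halfspaces have the same number of parameters, yet a hyperplane costs about twice as much. A short block of new data is a small subset of the whole sample, and halfspaces cut out far fewer small subsets than hyperplanes do.

## 5 Detection delay upper bounds for general pairs and classes

Let $\ell\in[0,\infty]$ be the ratio of the density of $Q$ to that of $P$, both taken with respect to $P+Q$. Then $Q(\ell=\infty)$ is the mass of the part of $Q$ that is singular to $P$. For $1\le d\le H$, define
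$$V_d=\sum_{i=1}^d\min\{\log\ell(Y_i),\ \log(H/d)\},\qquad Y_i\stackrel{\rm iid}\sim Q .$$

**Theorem 5.1 (Capped upper bound).** *For all $P,Q$, $1\le d\le H$ and $s>0$,*
$$\mathrm{Pow}_{P,Q}(\tau^\ell,d)\ge\mathbb P(V_d\ge B^++3d+s)-e^{-s}-3He^{-B}.$$

The separation detector does not use $P$ or $Q$, and it tolerates imperfect separation.

**Theorem 5.2 (Separation upper bound).** *Let $1\le k\le d$ satisfy $d^2(d+1)\binom dk\varphi_k(H)\le e^{-B^+}$. For all $P,Q$, all $C\in\mathcal C$ and all $T\in[H,2H]$,*
$$\mathbb P^T_{P,Q}(\tau^{\mathcal C}\le T+d)\ge(1-P(C))^T\ \mathbb P\{\mathrm{Bin}(d,Q(C))\ge k\}.$$

**Corollary 5.3.** *Suppose $N_k(n)\le c_0n^\kappa k^{c_0}$ for all $1\le k\le n$, with a constant $c_0$ and an integer $\kappa\ge0$.*

*(a) The $\mathcal C$-separated pairs satisfy $\mathrm U(\kappa)$ in both regimes.*

*(b) Assume (2) and $\log H=o(B)$. Fix a pair with $P(C)=0$ and $Q(C)=q>0$ for some $C\in\mathcal C$. For every $\varepsilon>0$,*
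$$\mathrm{Pow}_{P,Q}\Big(\tau^{\mathcal C},\Big\lceil\frac{(1+\varepsilon)B}{q\log(H/B)}\Big\rceil\Big)\to1 .$$

*Proofs.* See Appendix A.2.

## 6 Detection-delay lower bounds

The walk $V_d$ also limits every valid detector.

**Theorem 6.1 (Capped lower bound).** *For every valid $\tau$, all $P,Q$, $1\le d\le H$ and $s>0$,*
$$\mathrm{Pow}_{P,Q}(\tau,d)\le\mathbb P(V_d>B-4d-s)+2e^{-s}.$$

The thresholds in Theorems 5.1 and 6.1 differ by $O(d+s+\log\log H)$. When $I^*=\infty$, this is small enough to identify the optimal delay.

**Corollary 6.2 (Optimal delay for a fixed pair).** *Fix $P,Q$ with $I^*=\infty$, and assume (2).*

*(a) Suppose $\log H=o(B)$. Put $I(c)=\mathbb E_Q\min\{\log\ell,c\}$ and*
$$d^*=\frac{B}{I(\log(H/B))}.$$
*For $\varepsilon\in(0,1)$, the power of $\tau^\ell$ at $\lceil(1+\varepsilon)d^*\rceil$ tends to one. The power of any valid detectors at $\lfloor(1-\varepsilon)d^*\rfloor$ tends to zero.*

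*(b) In Regime I, for each fixed $d$, the supremum of $\mathrm{Pow}_{P,Q}(\tau,d)$ over valid $\tau$ tends to $\mathbb P\{\mathrm{Bin}(d,q)\ge r\}$, where $q=Q(\ell=\infty)$.*

If $q>0$, then $I(c)\sim qc$ and $d^*\sim B/(q\log(H/B))$. Hence Corollary 5.3(b) is optimal when $C$ carries the whole singular part of $Q$.

For a change from standard Gaussian to standard Cauchy, $Q(\log\ell>y)\sim\sqrt2/(\pi\sqrt y)$, and so
$$d^*\sim\frac{\pi\log A}{\sqrt{8\log(H/\log A)}}.$$
With a known null, waiting for one observation with $\ell\ge A$ takes only $O(\sqrt{\log A})$ steps on average. The ratio of the two delays diverges throughout the range of part (a).

Next we show that $k$-sets are the right measure of complexity for every class.

**Theorem 6.3 ($k$-set lower bound).** *Let $k\le H$ and $\varphi_k(H)>0$. For every valid $\tau$ there is a $\mathcal C$-separated pair with*
$$\mathrm{Pow}_{P,Q}(\tau,k)\le1-\frac{k!}{k^k}+\frac{3k^2e^{k+1}}{e^B\varphi_k(H)} .$$

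Fix $k$. By Theorem 5.2, delay $k$ can be guaranteed almost surely if $e^B\varphi_k(H)\log^2H\to0$. By Theorem 6.3, if $e^B\varphi_k(H)\to\infty$, it cannot be guaranteed uniformly even with probability tending to one.

Without any restriction on the separating set, no rate of improvement over order $B$ can be promised.

**Theorem 6.4 (No universally optimal detector).** *Let $Q$ be uniform on $\mathcal X=[0,1]$, and assume (2). For every sequence of valid detectors and every sequence of positive integers $d=o(B)$, there is a fixed discrete law $P$ with*
$$\liminf\mathrm{Pow}_{P,Q}(\tau,d)=0.$$

*Proofs.* See Appendix A.3.

Here $P\perp Q$, so $V_d=d\log(H/d)$. By Theorem 5.1, a tuned detector has power tending to one at delay $\lceil2B/\log(H/B)\rceil$. Now take $d=\lceil B/\sqrt{\log(H/B)}\rceil$ in Theorem 6.4. Every sequence of valid detectors is then slower than the optimum by an unbounded factor, at some fixed pair and along a subsequence.

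## 7 Conclusion

When the information is infinite, a history much longer than $\log A$ no longer substitutes for knowledge of the two laws. Validity under all i.i.d. laws caps the evidence per observation, and an unknown separating set adds a delay determined by its $k$-sets. Two questions remain open. One is the exact minimax CADD for halfspaces in Regime I when $m=4$ or $m\ge6$. The other is computation, which we have not tried to make efficient.

## Appendix A. Proofs of the main results

We first record the facts about the two regimes that the proofs use. Put
$$\Delta(\kappa)=\exp\{\Lambda(d_-(\kappa))-\kappa\log H-B\}.$$
In both regimes $d_\pm(\kappa)=H^{o(1)}$. Moreover, for some $\eta'>0$ and every fixed $b$,
$$\Lambda(d_+(\kappa))\ge B+(\kappa+\eta')\log H\ \text{ eventually},\qquad d_-(\kappa)^b\,\Delta(\kappa)\to0. \tag{3}$$

In Regime I the delays are constant and $\Lambda(d)=d\log H+O(1)$, so (3) follows from the definition.

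In Regime II, $\Lambda$ increases on $(0,H)$, and eventually $\Lambda(1)<B\le\Lambda(B)$. Hence $1<x\le B$, and so $x\sim B/\log H\to\infty$. Also $\Lambda'(y)=\log(H/y)\sim\log H$ uniformly on $[1,2B]$. The mean value theorem gives the first part of (3), and it gives
$$\Delta(\kappa)\le H^{-\eta+o(1)}\qquad\text{in Regime II}. \tag{4}$$
This implies the second part.

### A.1 Finite-sample validity

*Proof of Theorem 2.1.* Work under $\mathbb P_R^\infty$. We show that candidate $t$ triggers an alarm with probability at most $w_t$.

Consider $\tau^f$. By exchangeability, $\mathbb E E_{t,d}$ is unchanged if the product over the last $d$ indices is replaced by its average over all $d$-subsets of $\{1,\dots,t+d\}$. Maclaurin's inequality says that the average of $\prod_{i\in J}g(X_i)$ over these subsets $J$ is at most $\bar g^{\,d}$. Thus $\mathbb E E_{t,d}\le1$. Markov's inequality and $\sum_d1/(d(d+1))=1$ give the claim.

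Consider $\tau^{\mathcal C}$. Fix $k$ indices among $t+1,\dots,t+d$, and form the tuple of these observations together with $X_1,\dots,X_t$. By exchangeability, the chosen indices are a $k$-set of this tuple with probability at most $\varphi_k(t)$. So condition 1 has probability at most $\binom dk\varphi_k(t)$. Under condition 2 this is at most $w_t/(d^2(d+1))$. Summing over $k\le d$ and then over $d$ gives the claim.

For PFA control, $\sum_t1/(t\log^2(et))\le2$, so $\sum_tw_t\le1/A$. For ARL control, only candidates $t<n$ can cause $\tau\le n$. Hence $\mathbb P(\tau\le n)\le n/(2A)$, and
$$\mathbb E\tau=\sum_{n\ge0}\mathbb P(\tau>n)\ge\int_0^{2A}\Big(1-\frac y{2A}\Big)dy=A.\qquad\square$$

### A.2 Upper bounds

*Proof of Theorem 5.1.* Fix $T\in[H,2H]$. Take $g=\min\{\ell,T/d\}$ and $Y_i=X_{T+i}$, and put $G=T^{-1}\sum_{i\le T}g(X_i)$. The last $d$ values of $g$ sum to at most $T$, so $\bar g\le1+G\le e^G$. Since $T\ge H$,
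$$\log E_{T,d}\ge V_d-dG .$$

For $i\le T$, the variables $(d/T)g(X_i)$ are independent and lie in $[0,1]$. Their means are at most $d/T$, because $\mathbb E_P\ell\le1$. As $e^y\le1+2y$ on $[0,1]$,
$$\mathbb Ee^{dG}\le(1+2d/T)^T\le e^{2d}.$$
Therefore $dG\le2d+s$ except with probability at most $e^{-s}$.

On that event, $V_d\ge B^++3d+s$ implies $\log E_{T,d}\ge B^++d$. This reaches the threshold, since $d(d+1)\le e^d$. So $\tau^\ell\le T+d$. Finally, subtract the probability of $\tau^\ell\le T$, which (1) bounds. $\square$

*Proof of Theorem 5.2.* First, $\varphi_k$ is nonincreasing. To see this, draw a uniform $k$-subset of $t+k+1$ indices by deleting a uniform index and then choosing among the rest. A $k$-set of the full tuple remains a $k$-set of the shortened one. So the drawn subset is a $k$-set with probability at most $\varphi_k(t)$, which gives $\varphi_k(t+1)\le\varphi_k(t)$.

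Hence condition 2 holds for $(T,d,k)$. The stated bound is the probability that the given set $C$ satisfies condition 1. $\square$

*Proof of Corollary 5.3.* (a) Take $k=d=d_+(\kappa)$. Since $k!\le ek(k/e)^k$,
$$\binom{H+k}k\ge\frac{H^k}{k!}\ge\frac{e^{\Lambda(k)}}{ek}.$$
Using $k=H^{o(1)}$ and (3),
$$k^2(k+1)\varphi_k(H)e^{B^+}\le\exp\{B+\kappa\log H-\Lambda(k)+o(\log H)\}\to0 .$$
Theorem 5.2 now applies with $P(C)=0$ and $Q(C)=1$.

(b) Let $d$ be the stated delay. Put $c=\log(H/B)$ and $k=\lceil(1+\varepsilon/2)B/c\rceil$. Then $k\to\infty$, and eventually $k\le d\le B$. Thus
$$\binom dk\Big/\binom{H+k}k\le(d/H)^k\le e^{-kc}\le e^{-(1+\varepsilon/2)B}.$$
The factors $d^2(d+1)$, $N_k(H+k)$ and $e^{B^+-B}$ are each at most $e^{o(B)}$, so Theorem 5.2 applies. The law of large numbers gives $\mathbb P\{\mathrm{Bin}(d,q)\ge k\}\to1$. Alarms before the change are negligible by (1). $\square$

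### A.3 Lower bounds

**Lemma A.1 (A window with few false alarms).** *Let $\tau$ be valid, let $1\le d\le H$, and let $\mathbb M$ be a mixture of i.i.d. laws. There is an integer $T\in[H,H+H/d]$ with*
$$\mathbb M(T<\tau\le T+d)\le3d^2e^{-B}.$$

*Proof.* Consider the windows $(T,T+d]$ for $T=H,\dots,H+\lceil H/d\rceil-1$. They all end by time $3H$, and each time lies in at most $d$ of them. Inequality (1) also holds for mixtures. So the probabilities sum to at most $3dHe^{-B}$, and the smallest is at most $3d^2e^{-B}$. $\square$

*Proof of Theorem 6.1.* Put $\lambda=d/(H+d)$ and $R=(1-\lambda)P+\lambda Q$. Then
$$\frac{dP}{dR}\le1+\frac dH,\qquad \frac{dQ}{dR}\le\min\Big\{\frac{\ell}{1-\lambda},\frac1\lambda\Big\}=\Big(1+\frac dH\Big)\min\Big\{\ell,\frac Hd\Big\}.$$
Take $T$ from Lemma A.1 with $\mathbb M=R^\infty$, and put $Y_i=X_{T+i}$. Since $T+d\le3H$, the density of $P^T\otimes Q^d$ with respect to $R^{T+d}$ is at most $e^{3d+V_d}$. On the event $\{V_d\le B-4d-s\}$ it is at most $e^{B-d-s}$. Hence
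$$\mathbb P^T_{P,Q}(T<\tau\le T+d)\le\mathbb P(V_d>B-4d-s)+3d^2e^{-d}e^{-s}.$$
Finally, $3d^2e^{-d}\le12e^{-2}<2$. $\square$

*Proof of Corollary 6.2.* (a) For $y\ge0$ we have $Q(\log\ell<-y)\le e^{-y}$. So the negative part of $\log\ell$ has mean at most $1$ and second moment at most $2$. The function $I$ is nondecreasing and 1-Lipschitz, with $I(c)\le c$ and $I(c)\uparrow\infty$.

Put $c=\log(H/B)$. Then $d^*=o(B)$, and $d^*\ge B/\log H\to\infty$. Let $d\sim bd^*$ for a constant $b>0$. The cap in $V_d$ is
$$c'=\log(H/d)=c+\log I(c)+O(1).$$
The Lipschitz property gives $I(c')\sim I(c)$, and so $\mathbb EV_d\sim bB$. Moreover,
$$\operatorname{Var}V_d\le d\{c'(I(c')+1)+2\}=O(B\log H)=o(B^2).$$
Thus $V_d/B\to b$ in probability. Apply Theorems 5.1 and 6.1 with $b=1\pm\varepsilon$ and $s=\sqrt B$.

(b) For fixed $d$ we have $V_d=S\log H+O_{\mathbb P}(1)$. Here $S\sim\mathrm{Bin}(d,q)$ counts the indices with $\ell(Y_i)=\infty$. Both $B-(r-1)\log H$ and $r\log H-B^+$ tend to infinity. Let $s$ be half the smaller of the two. Then the bounds in Theorems 5.1 and 6.1 both tend to $\mathbb P(S\ge r)$. $\square$

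The next lemma compares many alternatives with a single null.

**Lemma A.2 (Many sets of equal mass).** *Let $(\Omega,\mu)$ be a probability space and $\psi:\Omega\to\mathcal X$ a measurable map. Let $(C_\theta)_{\theta\in\Theta}$ be a finite nonempty family in $\mathcal C$, and suppose each $S_\theta=\psi^{-1}(C_\theta)$ has mass $\lambda\in(0,1)$. Let $P_\theta$ and $Q_\theta$ be the images under $\psi$ of $\mu(\cdot\mid S_\theta^c)$ and $\mu(\cdot\mid S_\theta)$.*

*Let $1\le d\le H$. Suppose that for each $\theta$, with probability at least $1-\delta$, no $S_{\theta'}$ with $\theta'\ne\theta$ contains all of $d$ independent draws from $\mu(\cdot\mid S_\theta)$. Then the pairs $(P_\theta,Q_\theta)$ are $\mathcal C$-separated, and every valid $\tau$ satisfies*
$$\min_\theta\mathrm{Pow}_{P_\theta,Q_\theta}(\tau,d)\le\delta+\frac{3d^2e^{-B}}{|\Theta|\,\lambda^d(1-\lambda)^{H+H/d}}. \tag{5}$$

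*Proof.* The set $C_\theta$ separates $(P_\theta,Q_\theta)$. Let $R$ be the image of $\mu$, and take $T$ from Lemma A.1 for $R^\infty$. Let $F\subseteq\Omega^{T+d}$ be the preimage of $\{T<\tau\le T+d\}$.

Let $U_\theta$ be the event that $\theta$ is the only index for which $S_\theta$ contains the last $d$ coordinates. These events are disjoint. The law
$$\mu_\theta=\mu(\cdot\mid S_\theta^c)^T\otimes\mu(\cdot\mid S_\theta)^d$$
gives $U_\theta$ probability at least $1-\delta$. Its density with respect to $\mu^{T+d}$ is at most $\lambda^{-d}(1-\lambda)^{-T}$. Therefore
$$\sum_\theta\mu_\theta(F)\le|\Theta|\delta+\lambda^{-d}(1-\lambda)^{-T}\sum_\theta\mu^{T+d}(F\cap U_\theta).$$
The last sum is at most $\mu^{T+d}(F)\le3d^2e^{-B}$. Divide by $|\Theta|$. $\square$

*Proof of Theorem 6.3.* Put $n=H+k$, and take a tuple $z$ with $N_k(n)$ different $k$-sets. Apply Lemma A.2 with $\mu$ uniform on $\{1,\dots,n\}$, $\psi(i)=z_i$ and $d=k$. The sets $S_\theta$ are the $k$-sets, so $\lambda=k/n$.

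With probability $k!/k^k$, the $k$ draws exhaust $S_\theta$ and so lie in no other $k$-set. Thus we may take $\delta=1-k!/k^k$. To finish, use
$$\lambda^{-k}\le\binom nk,\qquad(1-\lambda)^{-H-H/k}=(1+k/H)^{H+H/k}\le e^{k+1}.\qquad\square$$

To obtain a fixed hard pair, we hide the post-change observations among the unseen atoms of $P$. The comparison uses only the pattern of ties, as in Kingman's (1978) paintbox construction.

**Lemma A.3 (Unseen atoms).** *Let $\mathcal X=[0,1]$. Consider a sequence of valid detectors and delays $1\le d\le H$. Assume one of the following:*

1. *$Q$ is uniform on $[0,1]$, $J=d$ and $\delta=0$.*
2. *$Q$ is uniform on $j\ge1$ independent uniform points, $d\ge j$ is constant, $J=j$ and $\delta=\delta_j(d)$.*

*Suppose that $b^dH^{d-J}e^{-B}\to0$ for every fixed $b\ge1$. Then there are a realization of $Q$ and a discrete law $P\perp Q$ such that $\liminf\mathrm{Pow}_{P,Q}(\tau,d)\le\delta$.*

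*Proof.* Pass to a subsequence, indexed by $\nu=1,2,\dots$, whose $\nu$th term satisfies
$$3d^2\,2^{(\nu+2)d}H^{d-J}e^{-B}\le1/\nu. \tag{6}$$
Let $H_\nu$ be the value of $H$ in that term. Build a random law $P$ as follows. For each $\nu$, give it $4H_\nu$ atoms of mass $2^{-\nu-2}/H_\nu$ each, called the atoms of level $\nu$. Place all atoms at independent uniform locations, independently of $Q$. The total mass is one, and $P\perp Q$ almost surely.

Fix $\nu$ and work with the $\nu$th term. Let $\mathbb M$ be the average of $P^\infty$ over the locations, and take $T$ from Lemma A.1. Let $\mathbb A$ be the average of $\mathbb P^T_{P,Q}$.

The *pattern* of $X_1,\dots,X_{T+d}$ is the partition of the indices into blocks of equal values. One may choose the labels of the sampled atoms first and their locations afterwards. Hence, under both $\mathbb M$ and $\mathbb A$, the distinct values are independent and uniform given the pattern. It therefore suffices to compare probabilities of patterns.

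Under $\mathbb A$, the pattern almost surely has the form $\sigma\cup\pi$, where $\sigma$ partitions the first $T$ indices and $\pi$ the last $d$. With probability $1-\delta$, the partition $\pi$ has exactly $J$ blocks. Fix such $\sigma$ and $\pi$. The first $T$ observations have the same law under $\mathbb A$ and $\mathbb M$, so
$$\mathbb A(\sigma\cup\pi)\le\mathbb M(\sigma).$$

Under $\mathbb M$, at least $H$ atoms of level $\nu$ are unused at each of the last $d$ steps, because $T+d\le3H$. Opening a block of $\pi$ at one of them has conditional probability at least $2^{-\nu-2}$. Repeating a specified atom of level $\nu$ has probability $2^{-\nu-2}/H$. There are $J$ openings and $d-J$ repeats, so
$$\mathbb M(\sigma\cup\pi)\ge\mathbb M(\sigma)\,2^{-(\nu+2)d}H^{J-d}.$$

With $F=\{T<\tau\le T+d\}$, these two bounds and (6) give
$$\mathbb E\,\mathrm{Pow}_{P,Q}(\tau,d)\le\mathbb A(F)\le\delta+2^{(\nu+2)d}H^{d-J}\,\mathbb M(F)\le\delta+1/\nu .$$
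By Fatou's lemma, $\mathbb E\liminf_\nu\mathrm{Pow}_{P,Q}(\tau,d)\le\delta$. So the lower limit is at most $\delta$ with positive probability. $\square$

*Proof of Theorem 6.4.* Use case 1 of Lemma A.3. Since $d=o(B)$, we have $d\le H$ eventually and $b^de^{-B}\to0$ for every $b$. $\square$

## Appendix B. Proofs for the concrete examples

### B.1 Two reductions and the known pair

Let $d=d_-(\kappa)$. To prove $\mathrm L(\kappa)$, it suffices to show that every sequence of valid detectors has
$$d\cdot\inf_{(P,Q)}\mathrm{Pow}_{P,Q}(\tau,d)\to0. \tag{7}$$
Indeed, consider the changepoint that attains the minimum in $\mathrm{Pow}$. By (1),
$$\mathrm{CADD}_{P,Q}(\tau)\ge(d+1)\Big(1-\frac{\mathrm{Pow}_{P,Q}(\tau,d)}{1-3He^{-B}}\Big).$$

Every use of Lemma A.2 below has $\lambda=(d/H)(1+O(d/H))$. Since $d^2=o(H)$,
$$-d\log\lambda=d\log(H/d)+o(1),\qquad -(H+H/d)\log(1-\lambda)=d+1+o(1).$$
Thus (5) becomes
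$$\min_\theta\mathrm{Pow}_{P_\theta,Q_\theta}(\tau,d)\le\delta+O\Big(\frac{d^2H^\kappa}{|\Theta|}\,\Delta(\kappa)\Big). \tag{8}$$

*Proof of Proposition 3.1.* Choose $C$ with $P(C)=0$ and $Q(C)=1$. The class $\{C\}$ has $N_k(n)\le1$, so Corollary 5.3(a) gives $\mathrm U(0)$.

For the lower bound, let $\lambda=d/H$ and $\mu=(1-\lambda)P+\lambda Q$, and let $\psi$ be the identity. Apply (8) with $|\Theta|=1$ and $\delta=0$. Then (3) gives (7). $\square$

### B.2 Counting $k$-sets

**Halfspaces.** Clarkson and Shor (1989) prove the following. For each $m$ there is a constant $c_m$ such that, for any $n$ points in general position in $\mathbb R^m$ and any $1\le k\le n$, halfspaces cut out at most $c_mn^{\lfloor m/2\rfloor}k^{\lceil m/2\rceil}$ subsets of size at most $k$.

Now take an arbitrary tuple. Enlarge each cutting halfspace slightly, so that it cuts out the same indices and has no point on its boundary. All $k$-sets then survive a small perturbation into general position. Hence
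$$N_k(n)\le c_mn^{j}k^{\lceil m/2\rceil}. \tag{9}$$

**Hyperplanes.** A $k$-set consists of exactly those indices whose points lie in its affine hull. That hull is spanned by at most $m$ points of the tuple. Hence $N_k(n)\le n^m$.

Corollary 5.3(a) now gives Theorem 3.3(a) and the bound $\mathrm U(m)$ of Theorem 4.1.

### B.3 The moment curve

Let $\gamma(u)=(u,u^2,\dots,u^m)$ for $u\in[0,1]$. If $p$ is a nonconstant polynomial of degree at most $m$, then $\{u:p(u)\le0\}$ is the preimage under $\gamma$ of a closed halfspace. Taking $p(u)=\prod_{v\in S}(u-v)^2$ shows that every nonempty set $S$ of at most $j$ points is such a preimage.

*Proof of Theorem 3.2.* (a) By (9), $\varphi_{j+2}(T)=O(T^{-2})=o(w_T)$ as $T\to\infty$. So condition 2 holds with $t=T$ and $k=d=j+2$ for all $T\ge T_0(m,\alpha)$. Condition 1 holds almost surely for every linearly separable pair.

(b) Let $T\ge T_0$. Call $z_1,\dots,z_{T+j+1}$ *separable* if some closed halfspace contains the last $j+1$ terms and none of the first $T$. The empirical laws of these two parts form a linearly separable pair, under which the sequence has positive probability. Hence $\tau\le T+j+1$ on every separable sequence.

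Let $X_i=\gamma(U_i)$, with $U_i$ independent and uniform on $[0,1]$. It remains to show that almost surely $X_1,\dots,X_{T+j+1}$ is separable for infinitely many $T$. Let $\rho_n$ be the rank of $U_n$ among $U_1,\dots,U_n$. These ranks are independent, and $\rho_n$ is uniform on $\{1,\dots,n\}$.

If $m=1$, the events $\{\rho_{T+1}=T+1\}$ occur infinitely often by the Borel–Cantelli lemma. Each gives a separable sequence.

If $m\ge2$, consider the event $\rho_{T+2}\in\{\rho_{T+1},\rho_{T+1}+1\}$. It has probability $2/(T+2)$. These events are independent over even $T$, so infinitely many occur. On such an event, none of $U_1,\dots,U_T$ lies between $U_{T+1}$ and $U_{T+2}$. The polynomial
$$p(u)=(u-U_{T+1})(u-U_{T+2})\prod_{i=3}^{j+1}(u-U_{T+i})^2$$
is then almost surely positive at $U_1,\dots,U_T$. It vanishes at the next $j+1$ points and has degree $2j\le m$. So the sequence is separable. $\square$

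*Proof of Theorem 3.3(b) and (c).* If $j=0$, both follow from Proposition 3.1. Let $j\ge1$ and $d=d_-(j)$.

(b) Let $\mu$ be uniform on $n=\lceil jH/d\rceil$ points of $[0,1]$, and let $\psi=\gamma$. Let $S_\theta$ range over all $j$-subsets of these points. Then
$$\lambda=j/n,\qquad|\Theta|=\binom nj\ge(H/d)^j.$$
Draws that exhaust $S_\theta$ determine $\theta$, so we may take $\delta=\delta_j(d)\le je^{-d/j}$. The bound (8) is then at most
$$je^{-d/j}+O(d^{j+2}\Delta(j)).$$
In Regime II we have $d\to\infty$, so (3) gives (7).

(c) Here $d=j+r-1$, and so $H^{d-j}e^{-B}\to0$. Apply case 2 of Lemma A.3 to the detectors that run $\tau$ on $\gamma(U_1),\gamma(U_2),\dots$; they are valid on $[0,1]$. The lemma gives a law $Q$ uniform on at most $j$ points, and a law $P$ that gives these points no mass. Their images under $\gamma$ are linearly separable. Finally, $\delta_j(d)<1$ because $d\ge j$. $\square$

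### B.4 Graphs of polynomials

*Proof of Theorem 3.3(d) and of $\mathrm L(m)$ in Theorem 4.1.* Fix an integer $a\ge1$ and let $d=d_-(a)$, so that $d\ge a$ eventually. In Regime II put $K=\lceil B^2\rceil$. In Regime I let the integer $K\le\log H$ tend to infinity so slowly that $K^{a^2}\Delta(a)\to0$. By (3) and (4), in both cases
$$K=H^{o(1)},\qquad d/K\to0,\qquad d^{a+3}K^{a^2}\Delta(a)\to0. \tag{10}$$

Put $M=\lceil H/d\rceil$ and $n=\lfloor M/(aK^{a-1})\rfloor$, and note that $n\to\infty$. Let $\mu$ be uniform on the grid
$$\Omega=\{1,\dots,K\}\times\{1,\dots,M\}.$$
For $\theta\in\Theta=\{1,\dots,n\}^a$, define
$$p_\theta(u)=\sum_{i=0}^{a-1}\theta_iu^i,\qquad S_\theta=\{(u,p_\theta(u)):u=1,\dots,K\}.$$
Since $1\le p_\theta(u)\le anK^{a-1}\le M$, each $S_\theta$ lies in $\Omega$ and has mass $\lambda=1/M$.

The first $a$ draws from $S_\theta$ have distinct first coordinates except with probability at most $a^2/K$. If they do, they determine $p_\theta$ by interpolation. So we may take $\delta=a^2/K$. Also $|\Theta|\ge\{H/(2adK^{a-1})\}^a$.

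Suppose that one map $\psi$ makes every $S_\theta$ the preimage of a set in $\mathcal C$. Then (8) gives
$$\min_\theta\mathrm{Pow}_{P_\theta,Q_\theta}(\tau,d)\le a^2/K+O\big(d^{a+2}K^{a^2}\Delta(a)\big).$$
By (10) this proves (7), and hence $\mathrm L(a)$. It remains to find $\psi$.

*Hyperplanes.* Take $a=m$ and $\psi(u,y)=(u,\dots,u^{m-1},y)$. The equation $y=p_\theta(u)$ defines a hyperplane in these coordinates. This completes the proof of Theorem 4.1.

*Halfspaces.* For $m=1$ the claim is $\mathrm L(0)$, which follows from Proposition 3.1. For $m\ge2$, take $a=\lfloor(m+1)/3\rfloor$ and
$$\psi(u,y)=\big(y^2;\ y,yu,\dots,yu^{a-1};\ u,u^2,\dots,u^{2a-2}\big)\in\mathbb R^{3a-1},$$
padded with zeros to length $m$. The function $(y-p_\theta(u))^2$ is an affine function of these coordinates, with coefficient one on the first. Therefore
$$S_\theta=\{(u,y)\in\Omega:(y-p_\theta(u))^2\le0\}$$
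is the preimage of a closed halfspace. This proves Theorem 3.3(d). $\square$
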